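\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newcommand{\MAPF}{\textsc{MAPF}\xspace}
\newcommand{\MAPFCC}{\textsc{MAPFCC}\xspace}
\newcommand{\FPT}{\textsf{FPT}\xspace}
\newcommand{\Wone}{\textsf{W}[1]\xspace}
\newcommand{\NP}{\textsf{NP}\xspace}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newenvironment{proofclaim}{\noindent\emph{Proof of the claim.}}{\hfill$\diamond$\par\medskip}

\title{Multiagent Path Finding with Communication Constraints\\ on Tree-Like and Topological-Minor-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $k$ agents must reach prescribed vertices of an $n$-vertex network within $\ell$ turns, without colliding, and that they must stay connected to each other through links of range $d$. Fioravantes, Knop, K\v{r}i\v{s}\v{t}an, Melissinos and Opler proved that this problem is fixed-parameter tractable (FPT) for the parameter $\tw+\ell+d$, where $\tw$ is the treewidth of the network, and for the parameter $k+d$ on trees and on networks of bounded degree.

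We strengthen all three results. First, the problem is FPT for $\tw+\ell$ alone: it can be solved in time $2^{O(\ell w\log(\ell w))}n$, where $w=\tw+1$, for any range and any number of agents. Second, on networks that exclude $K_h$ as a topological minor it is FPT for $k+d+h$, with no bound on $\ell$. This covers planar networks and networks of bounded treewidth. We also prove that the problem is \Wone-hard for $k$ on networks of treewidth at most $3$ when $d$ is unbounded, and on a class of bounded local treewidth when $d=1$. Assuming $\FPT\neq\Wone$, these results and the known lower bounds determine which combinations of $k$, $\ell$, $d$ and $\tw$ admit an FPT algorithm.
\end{abstract}

\section{Introduction}

In the \textsc{Multiagent Path Finding} (\MAPF) problem, agents placed on the vertices of a graph move in parallel turns towards their targets and may not collide. The number of turns is called the \emph{makespan}. A team of robots often has to remain in radio contact while it moves. The \textsc{Multiagent Path Finding with Communication Constraints} (\MAPFCC) problem models this by a \emph{communication range} $d$. Two agents can talk when their distance in the graph is at most $d$, and after each turn these links must connect the whole team.

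The problem is hard in general. With unrelated movement and communication graphs, the existence of a plan is \textsf{PSPACE}-complete~\cite{TBRAB18}. For interchangeable robots that must stay connected on a grid, makespan $2$ is already \NP-hard~\cite{FKKRS23}. Suzuki and Okumura~\cite{SO26b} recently showed that \MAPFCC is \NP-hard for makespan $2$ on $n$-vertex graphs of maximum degree $3$, for ranges $2\le d=O(n^{1-\varepsilon})$ and any fixed $0<\varepsilon\le1$.

Without communication, parameterized algorithms have been developed for several kinds of networks~\cite{EGK23,FKKMO24,DEGKR25,DEGK26}. The corresponding study of \MAPFCC was started by Fioravantes, Knop, K\v{r}i\v{s}\v{t}an, Melissinos and Opler~\cite{FKKMO26}, whose work is the closest to ours. Write $k$ for the number of agents, $\ell$ for the allowed makespan, and $\Delta$ and $\tw$ for the maximum degree and the treewidth of the graph. They proved that \MAPFCC is \Wone-hard for $k+\ell+d$, and they gave FPT algorithms for the parameters
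\[
k+d+\Delta,\qquad k+d\ \text{ on trees},\qquad\text{and}\qquad \tw+\ell+d .
\]
From the last one they derived an algorithm for $k+\ell+d$ on planar graphs and, more generally, on classes of bounded local treewidth. To our knowledge these are the strongest FPT results for the problem. All of them need a short range. Beyond trees and graphs of bounded degree, they also need a short schedule.

\paragraph{Our Contributions.}
We show that the range can be removed from the treewidth theorem: \MAPFCC is in \FPT for $\tw+\ell$ (Theorem~\ref{thm:tw}). The running time is $2^{O(\ell w\log(\ell w))}n$ with $w=\tw+1$, whereas the algorithm of~\cite{FKKMO26} goes through Courcelle's theorem. The main observation is that the distance from a vertex to the nearest agent may be large, but it changes by at most $\ell$ during the schedule.

Next we turn to long schedules. We prove that \MAPFCC is in \FPT for $k+d+h$ on graphs that exclude $K_h$ as a topological minor (Theorem~\ref{thm:sparse}). This contains the tractability results for trees and for bounded degree, although with a worse running time. It removes $\ell$ from the result for planar graphs, and it gives an algorithm for $\tw+k+d$. The proof also applies to graphs that can be drawn with a fixed number of crossings per edge. Even a star can have $n^{\Omega(k)}$ connected placements of the agents. We compute a set of only $f(k,d,h)\,n^3$ placements that some optimal schedule visits at bounded intervals.

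Two reductions show the limits of the second algorithm. The range cannot be removed from it, because \MAPFCC is \Wone-hard for $k$ on graphs of treewidth at most $3$ (Theorem~\ref{thm:hard-tw}). Nor does it extend to all classes of bounded local treewidth or bounded expansion, even for $d=1$ (Theorem~\ref{thm:hard-local}). Altogether, if $\FPT\ne\Wone$, then a subset of $\{k,\ell,d,\tw\}$ admits an FPT algorithm exactly when it contains $\{\tw,\ell\}$ or $\{\tw,k,d\}$ (Corollary~\ref{cor:all}).

\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$, and $N[v]$ for the closed neighborhood of a vertex $v$. We use the model of~\cite{FKKMO26}. Let $G=(V,E)$ be a simple graph on $n$ vertices, $A$ a set of $k\ge1$ agents, and $d$ a positive integer. A set $X\subseteq V$ is \emph{$d$-connected} if joining every two vertices of $X$ at distance at most $d$ in $G$ gives a connected graph on $X$. A \emph{configuration} is an injective map $\sigma\colon A\to V$, and it is $d$-connected if $\sigma(A)$ is. A \emph{schedule} of \emph{makespan} $\mu$ from $\sigma_0$ to $\sigma_\mu$ is a sequence of configurations $\sigma_0,\dots,\sigma_\mu$ such that, for every turn $i\in[\mu]$,
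\begin{enumerate}
\item $\sigma_i(a)\in N[\sigma_{i-1}(a)]$ for all $a\in A$,
\item there is no \emph{swap}, that is, no two distinct agents $a,a'$ have $\sigma_i(a)=\sigma_{i-1}(a')$ and $\sigma_i(a')=\sigma_{i-1}(a)$, and
\item $\sigma_i$ is $d$-connected.
\end{enumerate}
An instance $\langle G,A,s_0,t,d,\ell\rangle$ of \MAPFCC also specifies two configurations $s_0,t$ and a positive integer $\ell$. A \emph{feasible solution} is a schedule from $s_0$ to $t$, and the question is whether there is one of makespan at most $\ell$.

Schedules can be concatenated, and a schedule that starts in a $d$-connected configuration can be reversed. The definition does not ask $s_0$ to be $d$-connected; our results hold with or without this requirement. In the algorithms we assume that $s_0\neq t$. We also assume that $G$ is connected, since in a yes-instance all starts and targets lie in one component, and the other components can be deleted.

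\paragraph{Parameterized Complexity.}
A problem is in \FPT for a parameter $x$ if it can be solved in time $f(x)$ times a polynomial in the input size, with $f$ computable. A \Wone-hard problem is not in \FPT unless $\FPT=\Wone$. See~\cite{CFK15} for background.

\paragraph{Structural Parameters and Logic.}
A \emph{tree-decomposition} of a graph assigns a set of vertices, called a \emph{bag}, to each node of a tree. Each edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The \emph{width} is the largest bag size minus one, and the \emph{treewidth} is the least possible width. Given an $n$-vertex graph and an integer $x$, Korhonen's algorithm~\cite{Kor21} runs in time $2^{O(x)}n$ and either finds a tree-decomposition of width at most $2x+1$ or reports that the treewidth exceeds $x$. A class has \emph{bounded local treewidth} if the treewidth of each ball in its graphs is bounded by a function of the radius.

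A graph \emph{excludes $K_h$ as a topological minor} if none of its subgraphs is a subdivision of $K_h$. Trees have this property for $h=3$, planar graphs for $h=5$, and every graph for $h=\Delta+2$ and for $h=\tw+2$. So does every $K_h$-minor-free graph. A graph is \emph{$c$-planar} if it has a drawing in the plane with at most $c$ crossings on each edge.

We use the following known result on first-order logic. Sentences may refer to equality, adjacency and given sets of vertices, called colors.

\begin{proposition}[\cite{DKT13,NOW12,SSSTV24}]\label{prop:fo}
A first-order sentence $\varphi$ can be evaluated on a colored $n$-vertex graph that excludes $K_h$ as a topological minor in time $f(|\varphi|,h)\,n^{O(1)}$, with $f$ computable. For every fixed $c$, the same task on $c$-planar graphs is in \FPT for the parameter $|\varphi|$.
\end{proposition}

Both kinds of classes have bounded expansion~\cite{NOW12}, so the theorem of Dvo\v{r}\'ak, Kr\'al' and Thomas~\cite{DKT13} applies to them. For the form with $h$ as a parameter, see~\cite{SSSTV24}, where a stronger logic is treated.

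\section{Where the Problem Stays Hard}

Both reductions start from \textsc{Multicolored Clique}. The input is a graph $H$ whose vertex set $[N]$ is partitioned into independent sets $S_1,\dots,S_\kappa$, with $\kappa\ge2$. Deciding whether $H$ has a clique on $\kappa$ vertices is \Wone-hard for the parameter $\kappa$~\cite{Pie03}.

Let $E_{ij}=E_{ji}$ be the set of edges between $S_i$ and $S_j$. We call the $\kappa+\binom{\kappa}{2}$ sets $S_i$ and $E_{ij}$ \emph{groups}, and their elements \emph{items}. We may assume that no group is empty. A \emph{selection} picks one item from each group. It is \emph{consistent} if both endpoints of each selected edge are selected. Thus $H$ is a yes-instance if and only if it has a consistent selection.

\begin{theorem}\label{thm:hard-tw}
The \MAPFCC problem, with $d$ and $\ell$ unbounded, is \Wone-hard parameterized by the number of agents on graphs of treewidth at most $3$.
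\end{theorem}
\begin{proof}
All communication will pass through one vertex $z$. An agent announces the item it has chosen by its distance from $z$.

\paragraph{The construction of $G$.}
A \emph{test} is an ordered pair $(C^+,C^-)$ of groups with $\{C^+,C^-\}=\{S_i,E_{ij}\}$ for some $i\ne j$. In this test, the \emph{value} of a vertex of $S_i$ is the vertex itself, and the value of an edge of $E_{ij}$ is its endpoint in $S_i$. So values lie in $[N]$. A selection \emph{passes} the test if the value selected in $C^+$ is at most the value selected in $C^-$. It is consistent if and only if it passes all $\theta=2\kappa(\kappa-1)$ tests.

Set $\ell=2\theta N$, $R=\ell+N$ and $d=2R$. Number the tests, and let $c_x=(2x-1)N$ for $x\in[\theta]$. If $(C^+,C^-)$ is test number $x$ and $|i-c_x|\le N$, define for each item $\lambda$
\[
r(\lambda,i)=
\begin{cases}
R+\max\{0,\,y-|i-c_x|\}&\text{if $\lambda\in C^+$ has value $y$,}\\
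R-\max\{0,\,y-|i-c_x|\}&\text{if $\lambda\in C^-$ has value $y$,}\\
R&\text{otherwise.}
\end{cases}
\]
This equals $R$ when $2N$ divides $i$, so $r(\lambda,i)$ is well defined for $0\le i\le \ell$. It is positive, and it changes by at most one when $i$ does.

Each group $C$ gets an agent $a_C$ with its own start and target vertex. For each $\lambda\in C$ we join these two vertices by a new path of length $\ell$, the \emph{lane} of $\lambda$. If $v$ is the vertex reached after $i$ steps of this lane, put $r(v)=r(\lambda,i)$. Finally, add the vertex $z$ and join each lane vertex $v$ to $z$ by a new path of length $r(v)$. The graph $G$ has polynomial size. Each component of $G-z$ consists of internally disjoint paths between two vertices, with pendant paths attached. Hence $\tw(G-z)\le2$ and $\tw(G)\le3$.

\paragraph{The reduction.}
Since $r$ changes by at most one along each lane edge, $\dist(v,z)=r(v)$ for every lane vertex $v$. Lane vertices $u,v$ of different groups are separated by $z$, so $\dist(u,v)=r(u)+r(v)$. A walk through $z$ from the start of an agent to its target has length at least $2R>\ell$. Therefore, to finish within $\ell$ turns, each agent must follow one of its lanes without waiting. Such movements correspond to selections, and they cause no collisions or swaps.

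Fix a selection, and let $y^+$ and $y^-$ be its values in test number $x$, say $(C^+,C^-)$. If $y^+\le y^-$, then in every turn $i$ with $|i-c_x|\le N$ the agent $a_{C^-}$ is within distance $2R=d$ of all other agents. If $y^+>y^-$, then in turn $c_x$ the agent $a_{C^+}$ is at distance at least $2R+y^+-y^->d$ from all other agents. So the movement is a feasible solution if and only if the selection is consistent.
\end{proof}

The \emph{fan} $F_m$ consists of the path $1,\dots,m$ and a vertex $0$ adjacent to all of it. The strong product of $F_m$ and a path has vertices $(x,i)$, and two distinct vertices $(x,i)$ and $(x',i')$ are adjacent when $x'\in N[x]$ and $|i-i'|\le1$. Let $\mathcal F$ be the class of all subgraphs of such products. Fans have treewidth at most $2$, and a ball of radius $r$ uses at most $2r+1$ values of $i$. The treewidth of the ball is thus at most $6r+2$, and $\mathcal F$ has bounded local treewidth. It also has layered treewidth at most $3$, which implies bounded expansion~\cite{DMW17}.

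\begin{theorem}\label{thm:hard-local}
The \MAPFCC problem, with $\ell$ unbounded, is \Wone-hard parameterized by the number of agents on the class $\mathcal F$, even for $d=1$.
\end{theorem}
\begin{proof}
Let $m$ be the number of items. Choose an integer $\ell$ and bijections $\pi_0,\dots,\pi_\ell$ from the items to the positions $[m]$ with the following properties.
\begin{itemize}
\item Each $\pi_i$ equals $\pi_{i-1}$ or differs from it by exchanging two consecutive positions.
\item Each group occupies an interval under $\pi_0$, and $\pi_i=\pi_0$ whenever $i\le m$ or $i\ge \ell-m$.
\item For each edge $e$ of $H$ and each endpoint $v$ of $e$, there is an index $i(e,v)$ strictly between $m$ and $\ell-m$ at which $e$ and $v$ have consecutive positions. These indices are distinct.
\end{itemize}
Any order can be turned into any other by at most $m^2$ such exchanges, so this sequence can be built in polynomial time.

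\paragraph{The construction of $G$.}
The vertices are the pairs $(\lambda,i)$, where $\lambda$ is an item or a new symbol $\star$, and $0\le i\le\ell$. We call $i$ the \emph{layer}. The edges are
\begin{enumerate}
\item $(\lambda,i-1)(\lambda,i)$ for all $\lambda$ and all $i\in[\ell]$;
\item $(\lambda,i-1)(\lambda',i)$ for items $\lambda,\lambda'$ of the same group with $|\pi_0(\lambda)-\pi_0(\lambda')|=1$, whenever $1\le i\le m$ or $\ell-m<i\le\ell$;
\item $(\lambda,i)(\star,i)$ for all items $\lambda$ and all $i$, except that for $i=i(e,v)$ the edge $(e,i)(\star,i)$ is replaced by $(e,i)(v,i)$.
\end{enumerate}
Mapping $(\lambda,i)$ to $(\pi_i(\lambda),i)$ and $(\star,i)$ to $(0,i)$ shows that $G\in\mathcal F$. A \emph{leader} agent must travel from $(\star,0)$ to $(\star,\ell)$. For each group $C$ we fix an item $\lambda_C\in C$ and add an agent that must travel from $(\lambda_C,0)$ to $(\lambda_C,\ell)$. We set $d=1$.

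\paragraph{The reduction.}
To finish within $\ell$ turns, every agent must advance by one layer in every turn. So the leader stays on $\star$, and each other agent stays in its group and keeps a single item from layer $m$ to layer $\ell-m$. This defines a selection. The edges of the second type allow every selection to be realized, and there are no collisions or swaps. In layer $i(e,v)$ the agents are disconnected exactly when $e$ is selected and $v$ is not. In all other layers, everyone else is adjacent to the leader. So the instance is positive if and only if a consistent selection exists.
\end{proof}

\section{Efficient Algorithms}

\subsection{Few Agents and Long Schedules}

The reduction of Theorem~\ref{thm:hard-local} uses many parallel lanes, all of which pass by the same long sequence of high-degree vertices. This creates subdivisions of large cliques. We show that when these are excluded, an optimal schedule can be rerouted at regular intervals through a short list of configurations.

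The proof uses several known ideas. Searching a graph of configurations is the method of~\cite[Theorem~2]{FKKMO26}, and the tree algorithm of that paper uses the neighbors of a high-degree vertex as parking space. Gupta, Sa'ar and Zehavi~\cite{GSZ20} sparsify the configuration graph of a snake-like robot. Shifting agents along a path is a standard way to move a connected team; see, e.g.,~\cite{SO26a}. Our greedy packings come from the proof of the sunflower lemma~\cite{ER60}, and joining vertices that are linked by many disjoint paths is a familiar step in treewidth algorithms~\cite{Bod96}.

\begin{theorem}\label{thm:sparse}
On graphs that exclude $K_h$ as a topological minor, the \MAPFCC problem can be solved in time $f(k,d,h)\,n^{O(1)}$ for a computable function $f$. For every fixed $c$, it is also in \FPT parameterized by $k+d$ on $c$-planar graphs.
\end{theorem}
\begin{proof}
We compute the minimum makespan of a feasible solution, or find that there is none. Let $b=h^2$ in the first case and $b=3$ in the second, and set
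\[
g=4kd+1,\qquad r=3\,(9bk^2d^2)^b,\qquad L=rg,\qquad p=kdL .
\]
Let $q=4b^2p$ in the first case and $q=10(c+1)p$ in the second. In both cases $q\ge3k$.

A \emph{hub} is a vertex of degree at least $3k$. Our first claim holds in every graph. It implies that all the visits of an optimal schedule to a given hub are close together in time.

\begin{claim}\label{cl:hub}
Let $v$ be a hub, and let $\sigma,\sigma'$ be $d$-connected configurations, each with an agent within distance $d$ of $v$. Then there is a schedule from $\sigma$ to $\sigma'$ of makespan at most $4kd$.
\end{claim}
\begin{proofclaim}
We lead $\sigma$ and $\sigma'$ to a common configuration in at most $2kd$ turns each. Reversing the second schedule then proves the claim.

Let $X$ denote the current set of occupied vertices. Suppose that $z\in X$ and $u\notin X$ are joined by a path in $G[X\cup\{u\}]$. If all agents on the path advance one step towards $u$, there is no collision or swap, and the occupied set becomes $(X\setminus\{z\})\cup\{u\}$. We call this a \emph{shift} from $z$ to $u$. We apply the first three phases below to $\sigma$ and $\sigma'$ separately.

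\emph{Phase 1: making $G[X]$ connected.}
Let $Y$ be a minimum spanning tree of the complete graph on $X$ with weights $\dist_G$. Since $X$ is $d$-connected, all edges of $Y$ have weight at most $d$. The total weight thus lies between $k-1$ and $(k-1)d$. If $G[X]$ is disconnected, then $Y$ has an edge of weight greater than one. Delete all such edges. Some remaining component $Y_1$ is incident with exactly one deleted edge $xy$, where $x\in Y_1$.

Let $u$ be the neighbor of $x$ on a shortest $x$--$y$ path. Then $u\notin X$, as otherwise replacing $xy$ by $xu$ or by $uy$ would give a lighter spanning tree. If $Y_1$ is the single vertex $x$, shift from $x$ to $u$, and replace $x$ by $u$ in $Y$. Otherwise choose a leaf $z\ne x$ of $Y_1$ and shift from $z$ to $u$; in $Y$, delete the leaf $z$ and replace $xy$ by $xu$ and $uy$. In both cases we obtain a spanning tree of the new occupied set whose weight is smaller by one and whose edges have weight at most $d$. So the new set is $d$-connected, and the phase ends after at most $(k-1)(d-1)$ turns.

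\emph{Phase 2: reaching $v$.}
Now $\dist(v,X)\le d+(k-1)(d-1)$. While $v\notin X$, let $u$ be the first vertex outside $X$ on a shortest path from $X$ to $v$. Take a leaf $z\ne u$ of a spanning tree of $G[X\cup\{u\}]$, and shift from $z$ to $u$. This keeps $G[X]$ connected and decreases $\dist(v,X)$.

\emph{Phase 3: gathering around $v$.}
While $X\not\subseteq N[v]$, let $u$ be an unoccupied neighbor of $v$, and let $z$ be a vertex farthest from $v$ in $G[X\cup\{u\}]$. Then $z\notin N[v]$. The shift from $z$ to $u$ keeps $G[X]$ connected, keeps $v$ occupied, and increases $|X\cap N[v]|$. There are at most $k-1$ such turns.

\emph{Phase 4: sorting.}
As $v$ is a hub, it has distinct neighbors $u_a$, for $a\in A$, that are unoccupied in both configurations obtained so far. Fix an agent $a^*$, and continue from each of the two configurations as follows. Let $a$ be the agent on $v$. If some other agent $a'$ is not on $u_{a'}$, move $a$ to $u_a$ and $a'$ to $v$ in one turn. The vertex $u_a$ is free, because only $a$ ever enters it. After at most $k-1$ such turns, every agent $a'$ that is not on $v$ is on $u_{a'}$. If $a^*$ is not on $v$, make one more move of the same form with $a'=a^*$. We end with $a^*$ on $v$ and every other agent $a$ on $u_a$. Throughout this phase $v\in X\subseteq N[v]$, so the agents stay connected.

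The four phases take at most $2(k-1)(d-1)+d+2k-1\le 2kd$ turns.
\end{proofclaim}

Two distinct vertices are \emph{tied} if they are joined by $q$ internally disjoint paths, each with at least $3$ and at most $p$ vertices. Tied vertices are hubs. The \emph{tie graph} has vertex set $V$, and its edges are the tied pairs. It is used only in the analysis.

\begin{claim}\label{cl:tie}
The tie graph does not contain $K_{b,b}$ as a subgraph.
\end{claim}
\begin{proofclaim}
Suppose it does. Go through the $b^2$ tied pairs of this subgraph. For each of them, choose one of its $q$ paths whose interior avoids the $2b$ vertices of the subgraph and all paths chosen earlier. At most $2b+b^2p<q$ vertices must be avoided, and each rules out at most one of the $q$ paths. So $G$ contains a subdivision of $K_{b,b}$. In the first case $b\ge\max\{h,\binom h2\}$, so $G$ contains a subdivision of $K_h$, a contradiction.

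In the second case, fix a drawing with at most $c$ crossings per edge, and require in addition that each new path cross no earlier one. The earlier paths are crossed by at most $8cp$ edges, and each of these edges lies on at most one of the $q$ available paths. In total, at most $6+8p+8cp<q$ paths are ruled out. The nine chosen paths are drawn as curves that meet only in common endpoints. Taking a simple arc inside each curve gives a planar drawing of $K_{3,3}$, a contradiction.
\end{proofclaim}

\paragraph{The candidates.}
Let $K\subseteq V$ with $|K|\le p$. A \emph{pattern over $K$} is a graph $Q$ whose vertices are those of $K$ and new symbols $\xi_1,\dots,\xi_j$, where $1\le j\le p-|K|$. An \emph{embedding} of $Q$ is an injective map $\phi\colon V(Q)\to V$ that fixes each vertex of $K$ and sends edges of $Q$ to edges of $G$. Its \emph{petal} is the set $\phi(V(Q)\setminus K)$.

For each pattern over $K$, we greedily collect embeddings with pairwise disjoint petals, following a fixed deterministic rule. We stop when we have $q$ of them or when no further one can be added. Let $Z(K)$ be the union of $K$ and of the collected petals, over all patterns. There are at most $p2^{p^2}$ patterns, so
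\[
|Z(K)|\le\zeta:=p+p^2q\,2^{p^2}.
\]
Let $\mathcal K$ be the smallest family that contains every nonempty set of at most three vertices, and that contains $K\cup\{v\}$ whenever $K\in\mathcal K$ and $v\in Z(K)$. If $|K|=p$, then $Z(K)=K$. Hence all members of $\mathcal K$ have size at most $p$, and $|\mathcal K|\le n^3\zeta^p$.

A \emph{candidate} is $s_0$, or $t$, or a $d$-connected configuration $\sigma$ with $\sigma(A)\subseteq Z(K)$ for some $K\in\mathcal K$. There are at most $2+n^3\zeta^{p+k}$ candidates.

\begin{claim}\label{cl:cand}
If there is a feasible solution, then there is one of minimum makespan that is a concatenation of schedules of makespan at most $2L$, each from a candidate to a candidate.
\end{claim}
\begin{proofclaim}
Let $s_0,\dots,s_\mu$ be a feasible solution of minimum makespan. For each $i\in[\mu]$, choose $k-1$ paths of length at most $d$ that witness the $d$-connectivity of $s_i(A)$. The \emph{backbone} $W_i$ consists of $s_i(A)$ and the vertices of these paths. Then $G[W_i]$ is connected, $|W_i|\le kd$, and each vertex of $W_i$ is within distance $d$ of $s_i(A)$.

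Split the turns $1,\dots,\mu$ into consecutive \emph{blocks} of $L$ turns, with fewer than $L$ turns left over at the end. We will modify the schedule inside each block so that it visits a candidate there, keeping the first and the last configuration of the block. The modifications are therefore independent of each other. Since $s_0$ and $t$ are candidates, this proves the claim.

\emph{Choosing three turns.}
Fix a block, and call its $r$ turns that are divisible by $g$ the \emph{samples}. No hub lies in the backbones of two samples. Otherwise Claim~\ref{cl:hub} would let us replace at least $g$ turns of the schedule by at most $g-1$ turns.

Two samples $i\neq j$ \emph{conflict} if a vertex of $W_i$ is tied to a vertex of $W_j$. Tied vertices are hubs, so each tied pair causes at most one conflict. By the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{KST54}, a graph on $m$ vertices with no $K_{b,b}$ subgraph has at most $bm^{2-1/b}$ edges. The backbones of the samples have at most $rkd$ vertices in total. By Claim~\ref{cl:tie}, the number of conflicting pairs is thus at most
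\[
b(rkd)^{2-1/b}\le \frac{bk^2d^2}{r^{1/b}}\,r^2<\frac{r^2}{9}.
\]
Divide the samples, in order, into three parts of size $r/3$. If each sample of the middle part conflicted with the whole first part or with the whole last part, there would be at least $r^2/9$ conflicting pairs. So there are samples $i<j<i'$ such that $j$ conflicts with neither $i$ nor $i'$.

\emph{Finding many copies.}
Let $U=W_i\cup W_{i+1}\cup\dots\cup W_{i'}$, so that $|U|\le p$. Among the members of $\mathcal K$ that are contained in $U$ and meet each of $W_i$, $W_j$ and $W_{i'}$, let $K$ be inclusion-maximal. Such members exist, since $\mathcal K$ contains all nonempty sets of at most three vertices. By maximality,
\begin{equation}\label{eq:closed}
Z(K)\cap U=K .
\end{equation}
If $K=U$, then $s_j$ is already a candidate. Otherwise we regard $G[U]$ as a pattern over $K$ by renaming the vertices of $U\setminus K$. The inclusion of $U$ in $V$ is an embedding of this pattern. Its petal $U\setminus K$ is nonempty and, by~\eqref{eq:closed}, disjoint from all collected petals. So this embedding could have been added to the collection, and the greedy procedure must have stopped with $q$ embeddings $\phi_1,\dots,\phi_q\colon U\to Z(K)$. Their petals are disjoint from each other and from $U$.

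Let $C$ be the vertex set of a component of $G[U\setminus K]$ that meets $W_j$. We show that $C$ avoids $W_i$ and $W_{i'}$. Suppose that $C$ meets $W_i$; the other case is the same. The connected graph $G[W_j]$ meets both $C$ and $K$, so one of its edges leaves $C$. All neighbors of $C$ in $U\setminus C$ lie in $K$. Hence some $u\in W_j\cap K$ has a neighbor in $C$. In the same way, some $v\in W_i\cap K$ has a neighbor in $C$.

The vertex $u$ has a neighbor in each of the disjoint sets $\phi_1(C),\dots,\phi_q(C)$, so it is a hub. It follows that $u\notin W_i$, and thus $u\ne v$. Take a $u$--$v$ path in $G[U]$ whose interior is nonempty and lies in $C$. Its images under $\phi_1,\dots,\phi_q$ show that $u$ and $v$ are tied. Then $i$ and $j$ conflict, a contradiction.

\emph{Rerouting.}
Let $D$ be the union of the vertex sets of the components of $G[U\setminus K]$ that meet $W_j$. Define $\psi\colon U\to V$ to be $\phi_1$ on $D$ and the identity on $U\setminus D$. This map is injective, because $\phi_1(D)$ avoids $U$. Each edge of $G[U]$ lies within $D\cup K$, where $\psi$ agrees with $\phi_1$, or within $U\setminus D$. So $\psi$ sends edges of $G[U]$ to edges of $G$.

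Replace $s_x$ by $\psi\circ s_x$ for all $x$ with $i\le x\le i'$. This leaves $s_i$ and $s_{i'}$ unchanged, since $D$ avoids $W_i\cup W_{i'}$. Agents still wait or move along edges, and injectivity excludes collisions and swaps. The paths chosen for $W_x$ are mapped to paths of the same length, so $\psi\circ s_x$ is $d$-connected. Finally, $W_j\subseteq K\cup D$ gives $\psi(W_j)\subseteq Z(K)$. Hence $\psi\circ s_j$ is a candidate.
\end{proofclaim}

\paragraph{Full algorithm.}
We first compute $\mathcal K$ and the sets $Z(K)$ for $K\in\mathcal K$. A greedy step asks for an embedding whose petal avoids a given set. Give this set a color, and give each vertex of $K$ its own color. The existence of the embedding is then a first-order sentence whose length is bounded in terms of $p$. We decide it by Proposition~\ref{prop:fo}. If the answer is positive, we find an embedding with at most $pn$ further calls, by fixing the images one at a time.

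Next we list the candidates. For candidates $\sigma,\sigma'$ and $j\in[2L]$, we test whether there is a schedule of makespan $j$ from $\sigma$ to $\sigma'$. This too is first-order, once the positions in $\sigma$ and $\sigma'$ are colored. The sentence quantifies the $k(j+1)$ positions of the agents. It expresses $d$-connectivity by a disjunction over all spanning trees on $A$, asking for a walk of length at most $d$ for each tree edge. Its length is bounded in terms of $k$, $d$ and $L$.

We form a directed graph on the candidates, with an arc of weight $j$ from $\sigma$ to $\sigma'$ for each successful test. A path from $s_0$ to $t$ yields a feasible solution whose makespan is the weight of the path. By Claim~\ref{cl:cand}, the distance from $s_0$ to $t$ equals the minimum makespan, and we compare it with $\ell$. The number of calls to Proposition~\ref{prop:fo} is at most $n^6$ times a computable function of $p$ and $q$, which gives the stated running time.
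\end{proof}

\begin{corollary}\label{cor:sparse}
The \MAPFCC problem is in \FPT parameterized by $\tw+k+d$. It is in \FPT parameterized by $k+d$ on planar graphs and on every class that excludes a fixed minor.
\end{corollary}

\subsection{Tree-like Structures and Long Communication}

We now allow any number of agents and any range. As in~\cite[Theorem~4]{FKKMO26}, we work in a time-expanded graph in which each target is joined to the corresponding start; see also~\cite{GOR21}. What changes is the certificate for connectivity. For each vertex and turn we record the distance to the nearest agent, which can take only $2\ell+1$ values. These numbers determine whether the agents are $d$-connected. The latter fact is a version of the nearest-terminal construction in Mehlhorn's Steiner tree algorithm~\cite{Meh88}.

\begin{theorem}\label{thm:tw}
The \MAPFCC problem can be solved in time $2^{O(\ell w\log(\ell w))}\,n$, where $w=\tw(G)+1$. In particular, it is in \FPT parameterized by the treewidth plus the makespan.
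\end{theorem}
\begin{proof}
Our assumptions imply that $G$ has an edge, so $w\ge2$. We build a graph $\Gamma$ with both undirected edges and directed arcs. It has a vertex $v_i$ for each $v\in V$ and $0\le i\le\ell$, and the vertices with index $i$ form \emph{layer} $i$. It contains
\begin{itemize}
\item an \emph{edge} $u_iv_i$ for each $uv\in E$ and $0\le i\le \ell$,
\item a \emph{move arc} $(u_{i-1},v_i)$ for each $u\in V$, $v\in N[u]$ and $i\in[\ell]$, and
\item a \emph{return arc} $(t(a)_\ell,s_0(a)_0)$ for each $a\in A$.
\end{itemize}
For $uv\in E$, the arcs $(u_{i-1},v_i)$ and $(v_{i-1},u_i)$ form a \emph{crossing pair}. Tree-decompositions and components always refer to the underlying undirected graph. The first claim is from~\cite{FKKMO26}, and we include its short proof.

\begin{claim}\label{cl:width}
If the instance is positive, then $\tw(\Gamma)<3(\ell+1)w$.
\end{claim}
\begin{proofclaim}
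Take a tree-decomposition of $G$ with bags of size at most $w$, and replace each vertex by its $\ell+1$ copies. This covers everything except the return arcs. Extend a feasible solution to exactly $\ell$ turns by waiting at the targets. The agents then trace vertex-disjoint paths of move arcs. For each agent, add the two ends of its path to all bags that meet the path. These bags form a subtree, so we obtain a tree-decomposition of $\Gamma$. As the paths are disjoint, the size of each bag at most triples.
\end{proofclaim}

\paragraph{The certificates.}
Let $\delta(v)=\dist_G(v,s_0(A))$. Consider a function $\rho$ from $V(\Gamma)$ to the nonnegative integers and a set $M$ of arcs. A vertex with $\rho$-value $0$ is called a \emph{zero}. The pair $(\rho,M)$ is a \emph{certificate} if the following hold.
\begin{enumerate}
\item[(C1)] $|\rho(v_i)-\delta(v)|\le i$ for every vertex $v_i$.
\item[(C2)] If $\rho(v_i)>0$, then there is an edge $u_iv_i$ with $\rho(u_i)=\rho(v_i)-1$.
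\item[(C3)] Each zero has exactly one incoming and one outgoing arc in $M$, and the other vertices have none.
\item[(C4)] $M$ contains at most one arc of each crossing pair.
\end{enumerate}
By (C3), $M$ is a union of vertex-disjoint directed cycles that cover exactly the zeros. Let $R_\rho$ be the graph whose vertices are the $v_i$ with $i\ge1$ and $2\rho(v_i)\le d$, and whose edges are the edges $u_iv_i$ of $\Gamma$ between such vertices that satisfy
\[
\rho(u_i)+1+\rho(v_i)\le d .
\]
The \emph{score} of the certificate is the number of cycles of $M$ minus the number of components of $R_\rho$.

\begin{claim}\label{cl:score}
Every certificate has score at most $k-\ell$. A certificate of score $k-\ell$ exists if and only if the instance is positive.
\end{claim}
\begin{proofclaim}
Let $(\rho,M)$ be a certificate. By (C1), the zeros of layer $0$ are the vertices $s_0(a)_0$. Each of them is entered by a single arc of $\Gamma$, so $M$ contains all $k$ return arcs. Move arcs increase the layer, so every cycle of $M$ uses a return arc. Hence $M$ has at most $k$ cycles. Deleting the return arcs leaves $k$ disjoint paths from layer $0$ to layer $\ell$, which cover exactly the zeros. In particular, $R_\rho$ has a vertex in each of the layers $1,\dots,\ell$, and so it has at least $\ell$ components. This proves the upper bound.

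Suppose that the score is $k-\ell$. Then each cycle has exactly one return arc, and each layer of $R_\rho$ is connected. So the path that starts in $s_0(a)_0$ ends in $t(a)_\ell$. Let $s_i(a)$ be the vertex of $G$ whose copy this path visits in layer $i$. The agents wait or move along edges, they do not collide, and by (C4) they do not swap.

Fix $i\in[\ell]$ and let $X=s_i(A)$. Applying (C2) repeatedly, we can assign to each $v\in V$ a vertex $\nu(v)\in X$ with $\dist(v,\nu(v))\le\rho(v_i)$. In particular, $\nu(x)=x$ for $x\in X$. For each edge $u_iv_i$ of $R_\rho$ we have
\[
\dist(\nu(u),\nu(v))\le\rho(u_i)+1+\rho(v_i)\le d .
\]
Given $x,y\in X$, apply $\nu$ along an $x_i$--$y_i$ path in $R_\rho$. We get a sequence in $X$ from $x$ to $y$ whose consecutive members are at distance at most $d$. Thus $X$ is $d$-connected, and $s_0,\dots,s_\ell$ is a feasible solution.

Conversely, take a feasible solution of makespan at most $\ell$ and extend it to exactly $\ell$ turns. Let $M$ consist of the move arcs traced by the agents and of all return arcs, and let $\rho(v_i)=\dist(v,s_i(A))$. After $i$ turns each agent is within distance $i$ of its start, which gives (C1). Conditions (C2)--(C4) are immediate, and $M$ has $k$ cycles.

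It remains to show that layer $i$ of $R_\rho$ is connected for each $i\in[\ell]$. If $v_i$ lies in $R_\rho$ and is not a zero, then the edge given by (C2) lies in $R_\rho$, because $2\rho(v_i)\le d$. So every vertex of the layer is connected to a zero. Now let $x,y\in s_i(A)$ be joined by a path $x=u^0,u^1,\dots,u^m=y$ with $m\le d$. Then $\rho(u^j_i)\le\min\{j,m-j\}\le d/2$, and for $j<m$,
\[
\rho(u^j_i)+1+\rho(u^{j+1}_i)\le j+1+(m-j-1)\le d .
\]
The copy of this path in layer $i$ thus lies in $R_\rho$. Since $s_i(A)$ is $d$-connected, all zeros of the layer lie in one component. The score is therefore $k-\ell$.
\end{proofclaim}

We maximize the score by dynamic programming over partitions of the bags, the usual method for connectivity problems~\cite[Chapter~7]{CFK15}.

\begin{claim}\label{cl:dp}
Given a tree-decomposition of $\Gamma$ with bags of size at most $B$, we can compute the maximum score, or find that no certificate exists, in time $(\ell B)^{O(B)}|V(\Gamma)|$.
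\end{claim}
\begin{proofclaim}
Convert the decomposition into a nice one, with $B^{O(1)}|V(\Gamma)|$ nodes and with empty bags at the root and the leaves. Each inner node introduces a vertex, forgets a vertex, joins two children with equal bags, or introduces a \emph{link} whose ends lie in its bag. Here a link is an edge, a crossing pair, or an arc that belongs to no crossing pair, and each link is introduced exactly once. This is possible for crossing pairs because their four ends form a clique of $\Gamma$, and hence lie in a common bag.

For a node $x$, let $\Gamma_x$ consist of the vertices and links introduced in its subtree. The vertices of $\Gamma_x$ outside the bag of $x$ are \emph{forgotten}, and all their links belong to $\Gamma_x$. A \emph{partial certificate} is a pair $(\rho,M)$ on $\Gamma_x$ such that (C1) and (C4) hold, the arcs of $M$ join only zeros, all in-degrees and out-degrees in $M$ are at most one, and the forgotten vertices satisfy (C2) and (C3). It defines two subgraphs of $\Gamma_x$: the graph $\widehat M$ formed by the zeros and the arcs of $M$, and the graph $R_\rho$. Its \emph{state} consists of
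\begin{itemize}
\item for each bag vertex, its $\rho$-value, its in-degree and out-degree in $M$, and a bit telling whether $\Gamma_x$ contains the edge required by (C2);
\item the partition of the zeros of the bag by the components of $\widehat M$;
\item the partition of the bag vertices in $R_\rho$ by the components of $R_\rho$.
\end{itemize}
Its \emph{partial score} is the number of components of $\widehat M$ that avoid the bag, minus the number of components of $R_\rho$ that avoid the bag. By (C1), each vertex has at most $2\ell+1$ possible $\rho$-values, whatever $d$ is. So there are at most $(8(2\ell+1)B^2)^B$ states. For each state that occurs, we store the maximum partial score. A leaf has one state, of score $0$, and the other nodes are handled as follows.
\begin{description}
\item[Introducing a vertex.] Try each nonnegative $\rho$-value allowed by (C1). The degrees and the bit are zero. The vertex forms a singleton class in each partition to which it belongs.
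\item[Introducing an edge.] Update the bits of its ends. If the edge belongs to $R_\rho$, merge their classes in the second partition.
\item[Introducing an arc or a crossing pair.] Add either no arc or one arc of the link to $M$. An arc may be added if both ends are zeros and no in-degree or out-degree comes to exceed one. In that case, update the degrees and merge the classes of its ends in the first partition.
\item[Forgetting a vertex.] Discard the states in which it violates (C2) or (C3). Add one to the score if it forms a singleton class of the first partition, and subtract one if it forms a singleton class of the second. Then remove it from the state.
\item[Joining.] Combine two states that have the same $\rho$-values. Add the degrees, and discard the pair if a sum exceeds one. Take the disjunction of the bits and the finest common coarsening of the corresponding partitions, and add the scores.
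\end{description}
At a join node, the two graphs share only the bag vertices and have no link in common. So, at every kind of node, the partial certificates are exactly those obtained from partial certificates of the children by the listed choices. Whether a choice is allowed, the resulting state, and the change in score depend only on the choice and on the states of the children. By induction, all tables are correct. At the root, the partial certificates are the certificates, and the partial score is the score. The time per node is polynomial in $B$ and in the number of states.
\end{proofclaim}

\paragraph{Full algorithm.}
The graph $G$ has $O(wn)$ edges, so we can compute $\delta$ and build $\Gamma$ in time $O(\ell wn)$. Running Korhonen's algorithm on $G$ for $x=1,2,\dots$ gives a number $w'$ with $w\le w'\le2w$. We then run it on $\Gamma$ with $x=3(\ell+1)w'$. If it reports larger treewidth, we reject, as Claim~\ref{cl:width} allows. Otherwise we have a tree-decomposition with bags of size $B=O(\ell w)$. We apply Claim~\ref{cl:dp} and accept if and only if the maximum score is $k-\ell$. This is correct by Claim~\ref{cl:score}, and the total time is $2^{O(\ell w\log(\ell w))}n$.
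\end{proof}

For $d=n$ the communication constraint is void. Theorem~\ref{thm:tw} therefore also contains the fixed-parameter tractability of \MAPF without swaps for $\tw+\ell$, which is due to~\cite{FKKMO24}. We can now settle every combination of the four parameters.

\begin{corollary}\label{cor:all}
Assume that $\FPT\ne\Wone$, and let $P\subseteq\{k,\ell,d,\tw\}$. The \MAPFCC problem is in \FPT parameterized by the sum of the members of $P$ if and only if $\{\tw,\ell\}\subseteq P$ or $\{\tw,k,d\}\subseteq P$.
\end{corollary}
\begin{proof}
The algorithms are given by Theorem~\ref{thm:tw} and Corollary~\ref{cor:sparse}. Every other set $P$ is contained in $\{k,\ell,d\}$, in $\{\tw,k\}$, or in $\{\tw,d\}$. For the first set, \MAPFCC is \Wone-hard for $k$ even when $\ell=3$ and $d=1$~\cite[Theorem~1]{FKKMO26}. The second set is covered by Theorem~\ref{thm:hard-tw}. For the third, \MAPF without swaps is \NP-hard on trees with nine internal vertices~\cite[Theorem~1]{FKKMOV25}. These trees have diameter at most $10$, so \MAPFCC is \NP-hard for $\tw=1$ and $d=10$. An FPT algorithm for $\tw+d$ would give $\textsf{P}=\NP$, and hence $\FPT=\Wone$.
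\end{proof}

\section{Conclusion}

We have shown that on networks of bounded treewidth, short schedules can be found efficiently for any communication range (Theorem~\ref{thm:tw}). For few agents with a short range, optimal schedules of any length can be found efficiently on networks that exclude a fixed topological minor (Theorem~\ref{thm:sparse}). Several questions remain. The graphs in Theorem~\ref{thm:hard-tw} are in general not planar, so our results do not decide whether \MAPFCC is in \FPT for $k$ on trees, or for $k+\ell$ on planar graphs, when $d$ is unbounded. Also, the running time in Theorem~\ref{thm:sparse} is far from practical. It would be useful to have an algorithm for planar networks that is close to linear in $n$ and has a moderate dependence on $k$ and $d$.

\end{document}
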